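\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Fcal}{F^{\mathrm{cal}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\E}{\mathbb{E}}

\title{Recalibrating Forecasts Online with One Linear Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic forecaster should be both calibrated and accurate. Kuleshov and Ermon showed that any online forecaster can be made calibrated at almost no cost in a proper loss, even against an adversary, by sorting its forecasts into buckets and running a calibration subroutine in each. Their analysis passes through internal regret. Here, we derive their theorem, with its original hypotheses and constants, from one linear inequality that is read off the definition of a proper loss. The proof uses no internal regret, no convex analysis and no outside result. It also covers the one-sided continuity condition that the theorem states, under which the usual rounding step can fail.
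\end{abstract}

\section{Introduction}

A forecast of 60\% can be taken at face value only if such forecasts come true about 60\% of the time. Many accurate predictors lack this property, called \emph{calibration}. One would like to add it without giving up their accuracy and without assuming anything about the data.

\paragraph{Background.}
\citet{ke} named this problem \emph{online recalibration}. Their main theorem (their Theorem~1) solves it by a black-box reduction to classical online calibration \citep{fv98}. Their proof bounds the internal regret of each subroutine, converts it to external regret, and rounds the baseline forecasts to a grid. A separate lemma merges the calibration guarantees.

\paragraph{Working with residuals.}
Calibration says that the residuals $y_t-p_t$ nearly cancel over the rounds that share a forecast. We bound the regret of each single round by a multiple of its residual, plus a small constant. The multiplier depends only on the bucket and the forecast, so the same cancellation controls the total regret.

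\paragraph{Example.}
For the squared loss, the cost of forecasting $p$ instead of $q$ is
\[
(y-p)^2-(y-q)^2=2(q-p)(y-p)-(q-p)^2\le 2(q-p)(y-p).
\]
Summed over rounds whose residuals cancel, the right side vanishes. An inequality of this shape holds for every proper loss, and it is the only consequence of properness that we use.

\paragraph{Contributions.} In this paper, we:
\begin{itemize}
\item Prove the recalibration theorem by summing this one inequality over the rounds.
\item Handle the theorem's one-sided continuity condition by rounding the baseline forecasts \emph{upward}, to a point chosen in hindsight. The same inequality justifies this step.
\item Obtain a bound that holds on every run, in which the constant $2$ replaces the grid size $N$ in the convergence term of the original regret bound.
\end{itemize}
The linearization itself is a known device. Section~\ref{sec:previous} credits it, and Section~\ref{sec:discussion} compares our proof with the shortest one we can assemble from the literature.

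\section{Background}

Throughout, labels $y$ lie in $\{0,1\}$ and forecasts lie in $[0,1]$. We write $G=\{0,\frac1N,\dots,1\}$.

\subsection{Proper Losses}

\begin{defn}
A loss $\ell:\{0,1\}\times[0,1]\to[0,\infty)$ is proper if
$\E_{y\sim\Ber(p)}\,\ell(y,p)\le\E_{y\sim\Ber(p)}\,\ell(y,q)$ for all $p,q\in[0,1]$.
\end{defn}

We do not require $\ell$ to be convex, continuous or strictly proper.

\subsection{Online Calibration}

A forecaster has \emph{resolution} $1/N$ if its forecasts $p_t$ lie in $G$. Suppose that it issues $p$ on $n_T(p)$ of the first $T$ rounds, and that the mean label on those rounds is $\rho_T(p)$. Its $\ell_1$ calibration error is
\[
C_T=\sum_{p\in G}\frac{n_T(p)}{T}\,\bigl|\rho_T(p)-p\bigr|
=\frac1T\sum_{p\in G}\Bigl|\sum_{t\le T:\,p_t=p}(y_t-p)\Bigr|.
\]
Terms of zero weight are omitted, here and below.

\begin{defn}\label{def:cal}
A forecaster is $(\delta,\ell_1)$-calibrated if $\limsup_{T\to\infty}C_T\le\delta$ almost surely (a.s.) against every adversary.
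\end{defn}

An adversary may randomize and may use the whole past, but it does not see the forecaster's current or future coin flips.

\section{Online Recalibration}

In round $t$, a baseline forecaster announces $p^F_t\in[0,1]$, the recalibrator outputs $p_t$, and the label $y_t$ is revealed. The way the baseline is computed from features plays no role, so we let the adversary choose $p^F_t$ as well as $y_t$. The average regret to the baseline is
\[
\Reg_T=\frac1T\sum_{t=1}^T\bigl(\ell(y_t,p_t)-\ell(y_t,p^F_t)\bigr).
\]

\begin{defn}\label{def:recal}
A recalibrator is $\epsilon$-accurate for $\ell$ if it is $(\epsilon,\ell_1)$-calibrated and $\limsup_{T\to\infty}\Reg_T\le\epsilon$ a.s.\ against every adversary.
\end{defn}

\section{The Algorithm and Its Analysis}

The algorithm is that of \citet{ke}, unchanged.

\begin{quote}
\textbf{Algorithm 1.} The parameters are a number of buckets $M$ and a calibration subroutine $\Fcal$ of resolution $1/N$.
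\begin{enumerate}
\item Form the buckets $I_j=[\frac jM,\frac{j+1}M)$ for $j=0,\dots,M-1$, and add the point $1$ to the last one. Give bucket $I_j$ its own independent copy $\Fcal_j$ of $\Fcal$.
\item In round $t$, find the $j$ with $p^F_t\in I_j$, output the next forecast of $\Fcal_j$ as $p_t$, and return $y_t$ to that copy alone.
\end{enumerate}
\end{quote}

\subsection{Calibration and Accuracy from Residuals}

\paragraph{Notation.}
Fix a horizon $T$. Let $T_j$ be the number of calls to $\Fcal_j$, and let $C^{(j)}_{T_j}$ be its calibration error on those calls. Define the residual sums and the average error of the copies by
\[
S_{j,p}=\sum_{t\le T:\ p^F_t\in I_j,\ p_t=p}(y_t-p),
\qquad
\bar C_T=\sum_j\frac{T_j}{T}\,C^{(j)}_{T_j}=\frac1T\sum_{j,p}|S_{j,p}|.
\]

\paragraph{Assumptions.}
The loss $\ell$ is proper, and for some $B>0$ and both labels $y$,
\begin{align}
\ell(y,p)&\le B &&\text{for } p\in G, \tag{A1}\\
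\ell(y,p)&\le \ell(y,j/M)+B/M &&\text{for } j/M\le p<(j+1)/M,\quad 0\le j<M. \tag{A2}
\end{align}
These are the hypotheses of \citet{ke}. They impose (A2) for both $M$ and $N$, and in their theorem $M=N$.

\paragraph{Linearizing a proper loss.}
We begin with the general form of the squared-loss example.

\begin{lemma}\label{lem:line}
For all $p,q\in[0,1]$ there is a number $s(p,q)\in[-2B,2B]$ such that, for both labels $y$,
\begin{equation}\label{eq:line}
\ell(y,p)-\ell(y,q)\le s(p,q)\,(y-p).
\end{equation}
The right side is at most $0$ when $p$ lies between $q$ and $y$. In other words, moving a forecast toward the label cannot increase its loss.
\end{lemma}

\begin{proof}
The function $d(x)=\E_{y\sim\Ber(x)}[\ell(y,p)-\ell(y,q)]$ is affine. Let $s=s(p,q)$ be its slope. Properness says that $d(p)\le0\le d(q)$. Hence $d(y)\le d(y)-d(p)=s\,(y-p)$, which is \eqref{eq:line}. Also $s$ is zero or has the sign of $q-p$, which gives the second claim. In particular, $0\le\ell(y,r)\le\ell(y,1-y)\le B$ for every $r\in[0,1]$ by (A1), so $|s|=|d(1)-d(0)|\le2B$.
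\end{proof}

\paragraph{Summing over the rounds.}
Both goals of recalibration are now controlled by the single quantity $\bar C_T$.

\begin{lemma}\label{lem:run}
On every run of Algorithm 1 and for every $T$,
\[
C_T\le\bar C_T
\qquad\text{and}\qquad
\Reg_T\le 2B\,\bar C_T+B/M.
\]
\end{lemma}

\begin{proof}
Since $C_T=\frac1T\sum_p|\sum_jS_{j,p}|$, the first bound is the triangle inequality.

For the second, let $q_j$ be the largest among the midpoint of $I_j$ and those of $p^F_1,\dots,p^F_T$ that lie in $I_j\setminus\{1\}$. Thus $j/M\le q_j<(j+1)/M$. In each round $t\le T$ with $p^F_t\in I_j$,
\begin{equation}\label{eq:round}
\ell(y_t,q_j)-\ell(y_t,p^F_t)\le B/M,
\end{equation}
as Lemma~\ref{lem:line} shows in each case:
\begin{itemize}
\item If $y_t=0$, then $\ell(0,q_j)-B/M\le\ell(0,j/M)\le\ell(0,p^F_t)$, where the first step is (A2).
\item If $y_t=1$ and $p^F_t<1$, then $p^F_t\le q_j$, so $\ell(1,q_j)\le\ell(1,p^F_t)$.
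\item If $y_t=p^F_t=1$, then $q_j\ge1-\frac1{2M}$, so $\ell(1,q_j)-\ell(1,1)\le2B(1-q_j)\le B/M$.
\end{itemize}
Add \eqref{eq:line}, taken at $(y,p,q)=(y_t,p_t,q_j)$, to \eqref{eq:round} and average over $t$:
\[
\Reg_T\le\frac1T\sum_{j,p}s(p,q_j)\,S_{j,p}+\frac BM\le2B\,\bar C_T+\frac BM. \qedhere
\]
\end{proof}

The lemma is deterministic, so it does no harm that $q_j$ depends on the whole run. It remains to let $T$ grow.

\begin{theorem}[Kuleshov and Ermon]\label{thm:main}
Let $\epsilon>0$ and $M=N\ge3B/\epsilon$. Let $\ell$ be a proper loss satisfying (A1) and (A2), and let $\Fcal$ be $(\frac{\epsilon}{3B},\ell_1)$-calibrated with resolution $1/N$. Then, against every adversary, Algorithm 1 a.s.\ satisfies
\[
\limsup_{T\to\infty}C_T\le\frac{\epsilon}{3B}
\qquad\text{and}\qquad
\limsup_{T\to\infty}\Reg_T\le\epsilon.
\]
In particular, for $B\ge1/3$ it is an $\epsilon$-accurate recalibrator for $\ell$.
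\end{theorem}

\begin{proof}
Put $\delta=\epsilon/(3B)$. For the copy $\Fcal_j$, the adversary and the other copies together form one adversary in the sense of Definition~\ref{def:cal} (pad its labels with zeros if the calls stop). So a.s.\ $T_jC^{(j)}_{T_j}\le\delta T_j+o(T)$: this follows from calibration if $T_j\to\infty$, and otherwise the left side is bounded. Summing over the $M$ buckets gives $\limsup\bar C_T\le\delta$ a.s. Lemma~\ref{lem:run} now yields both bounds, because $2B\delta+B/N\le2\epsilon/3+\epsilon/3=\epsilon$.
\end{proof}

The two displayed bounds are the ones that the original proof arrives at. The condition $B\ge1/3$ serves only to turn $\epsilon/(3B)$ into the $\epsilon$ of Definition~\ref{def:recal}. It is tacit in the original and cannot be dropped. For instance, if $\ell\equiv0$, $B=1/6$, $\epsilon=1/2$ and $N=1$, then the subroutine that always forecasts $0$ is admissible, yet $C_T=1$ when all labels are $1$.

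\paragraph{Convergence rates.}
Theorem~\ref{thm:main} assumes no rate for the subroutine. If, as in \citet{ke}, every copy satisfies $C^{(j)}_n\le\delta+R_n$ for all $n$, then Lemma~\ref{lem:run} gives
\[
C_T\le\delta+\sum_j\frac{T_j}{T}R_{T_j},
\qquad
\Reg_T\le2B\delta+\frac BM+2B\sum_j\frac{T_j}{T}R_{T_j}.
\]
Their Lemma~2 has $NB$ in front of the last sum and requires $M\ge N$. Here $M$ and $N$ are unrelated. For $R_n=c/\sqrt n$, the sum is at most $c\sqrt{M/T}$ by the Cauchy--Schwarz inequality.

\section{Examples}\label{sec:examples}

Two losses explain the choice of $q_j$: neither endpoint of the bucket could take its place in \eqref{eq:round}. They are not needed for the proof.

\paragraph{Rounding to the left endpoint.}
The original proof sketch replaces $p^F_t$ by $j/M$. This calls for an upper bound on $\ell(y,j/M)-\ell(y,p^F_t)$, whereas (A2) bounds the opposite difference. To see that the direction matters, take
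\[
\ell(y,p)=p^{3/2}+y\,(2-3\sqrt p\,).
\]
Its expectation under $\Ber(x)$ has derivative $3(p-x)/(2\sqrt p)$ in $p$, so it is proper. It is also convex in $p$. The function $\ell(0,\cdot)$ is $\frac32$-Lipschitz with values in $[0,1]$, and $\ell(1,\cdot)$ decreases from $2$ to $0$. So (A1) and (A2) hold with $B=3$ for every $M$. However, at the point $r=1/(4M)$ of the first bucket,
\[
\ell(1,0)-\ell(1,r)=3\sqrt r-r^{3/2}\ge 1/\sqrt M.
\]
For $M>81$ and $\epsilon=3B/M$, this exceeds the whole regret that the theorem allows.

\paragraph{Rounding to the right endpoint.}
Take the misclassification loss, which equals $1$ when $y=0$ and $p\ge\frac12$ or when $y=1$ and $p<\frac12$, and equals $0$ otherwise. For even $M$ it is constant on each bucket, so it satisfies (A2). Yet rounding a forecast just below $\frac12$ up to $\frac12$ costs $1$ when $y=0$. This is why $q_j$ stops short of the endpoint.

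\section{Previous Work}\label{sec:previous}

The problem, Algorithm 1 and Theorem~\ref{thm:main} are due to \citet{ke}, as is the plan of comparing each copy with a constant forecast in its bucket. Our remarks on their proof refer to the statements and sketches in their main text. \citet{dmk} carry the internal regret analysis over to regression, and \citet{mke} use the bucketing construction for more general forecasts.

That calibration implies low regret goes back to \citet{fv97}. The closest quantitative result is in Section~3.2 of \citet{klst}: for a proper loss with values in $[-1,1]$, the regret to the best constant forecast is at most four times the calibration error. After rescaling, this is our constant $2B$. \citet{hw} study the corresponding swap regret. \citet{fh23,fh26} analyze calibration on the joint bins of a reference forecast and a new forecast, of which $\bar C_T$ is the $\ell_1$ version. The later paper treats all bounded proper losses, using a decomposition of the loss into calibration and refinement scores.

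The slope $s(p,q)$ is a difference of two values of the \emph{discrete derivative} $\ell(1,\cdot)-\ell(0,\cdot)$. We take from \citet{ghkrw} the idea of comparing losses as if the label were drawn from the forecast, and of paying for this with the discrete derivative times the residual. The monotonicity in Lemma~\ref{lem:line} is classical; see \citet{savage} and \citet{schervish}. We have not seen the upward rounding \eqref{eq:round}, or the need for it, in earlier treatments of the theorem.

\citet{oks} and \citet{hty} obtain faster recalibration rates through Blackwell approachability. They design different algorithms and assume Lipschitz losses, so their results do not give Theorem~\ref{thm:main}, which concerns an arbitrary subroutine and allows discontinuous losses.

\section{Discussion and Conclusion}\label{sec:discussion}

\paragraph{Residuals vs.\ internal regret.}
Internal regret is a maximum over pairs of grid points, and converting it to external regret sums that maximum over the grid. This accounts for the factor $N$ in the original bound. Summing \eqref{eq:line} directly removes both notions of regret, the conversion between them, and the factor.

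\paragraph{The shortest earlier route.}
The shortest proof we can assemble from the literature applies the bound of \citet{klst} in each bucket, rounds the baseline to $j/M$, and merges the calibration errors. Written out in full, it first shows that the Bayes risk $H(p)=\E_{y\sim\Ber(p)}\ell(y,p)$ is concave and represents $\ell$ by the tangents of $H$. It then bounds their slopes, and compares each of the two forecasts with a third one, the empirical frequency. The route through \citet{fh26} likewise goes by way of $H$, its divergence and the empirical frequencies.

Lemma~\ref{lem:line} replaces all of these steps, because it applies properness at the forecast actually issued. The saving here is smaller than the saving over the original proof. But the assembled proof also needs the reverse of (A2), which the theorem's hypotheses do not imply (Section~\ref{sec:examples}). If we grant ourselves that extra hypothesis, then $q_j=j/M$ satisfies \eqref{eq:round} by assumption, and our proof of the regret bound shrinks to \eqref{eq:line} and the last display in the proof of Lemma~\ref{lem:run}.

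\paragraph{Conclusion.}
The expected difference between the losses of two forecasts is an affine function of the true probability, and for a proper loss it vanishes somewhere between them. This fact bounds both the cost of rounding the baseline and the regret to the rounded baseline. Together with the triangle inequality, it proves the online recalibration theorem.

\end{document}
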